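# The Feedback Capacity of Spatially Independent 1-to-$K$ Broadcast Packet Erasure Channels Can Be Smaller Than the Permutation Bound for Every $K\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the 1-to-$K$ broadcast packet erasure channel (PEC) with channel output feedback and spatially independent erasures. The permutation outer bound is its capacity region for $K\le 3$, and numerical evidence has suggested that the same holds for larger $K$. We show that it does not.

The results are as follows. (i) For every $K\ge4$, the capacity region is strictly smaller than the permutation region whenever two receivers have distinct success probabilities in $(0,1)$ and the others share a sufficiently small one. The converse covers all codes and all field sizes. (ii) For $K=4$, with two fixed receivers and two receivers of success probability at most $\varepsilon$, we determine the entire capacity region within a factor $1+O(\varepsilon^2)$. The permutation bound alone can be off by order $\varepsilon$. (iii) The corresponding degrees-of-freedom bound for the MIMO broadcast channel with delayed channel knowledge is loose for certain five-receiver configurations, even with more transmit than receive antennas.

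## I. Introduction

Feedback changes what a wireless downlink can do with lost packets. A packet that reaches the wrong receiver becomes side information, and a source that knows this can later serve several sessions with one coded transmission. The broadcast packet erasure channel (PEC) with channel output feedback (COF) is the basic model of this effect.

Georgiadis and Tassiulas [4] found its capacity region for two receivers. Wang [1], [2] and Gatzianas, Georgiadis and Tassiulas [3] gave an outer bound with one inequality for each ordering of the receivers. They proved this *permutation bound* tight for three receivers, for symmetric channels, and for spatially independent channels at one-sidedly fair rates.

The case of independent erasures with arbitrary success probabilities and arbitrary rates was left open. The evidence pointed to tightness: [1] reports $3\times10^4$ experiments on independent channels with $K\le6$, none of which separated its inner and outer bounds.

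We answer the question in the negative. The contributions are:

(i) Spatially independent channels on which the permutation bound is not achievable, for every $K\geq4$. An explicit one has success probabilities $(0.1,0.1,0.5,0.9)$. Since the bound is tight for $K\le3$, four is the smallest possible number of receivers.

(ii) The capacity region of independent 1-to-4 PECs with two weak receivers, up to a relative error of second order in their success probabilities. Two new inequalities supply the whole first-order correction.

(iii) A proof that the outer bound of Vaze and Varanasi [7] for the MIMO broadcast channel with delayed channel knowledge is loose for certain five-receiver configurations.

The permutation bound comes from the degraded-channel argument of Ozarow and Leung [5], as does its later extension to parallel channels and relay networks [8]. Our converse instead combines different orderings through submodularity of entropy, using an auxiliary receiver that hears a packet exactly when two real receivers both hear it. Auxiliary receivers are an established converse tool [9], and so is the combination of submodularity with decoding constraints in index coding [10]. Our achievability proof is a new schedule for the packet evolution method of [1].

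Section II gives the setting and the idea of the converse. Section III states the results. Section IV describes the coding scheme, and Section V completes the proofs. Section VI evaluates the explicit example, and Section VII concludes.

## II. Problem Setting & Existing Results

### A. The Memoryless 1-to-$K$ Broadcast PEC

Write $[K]=\{1,\dots,K\}$. In slot $t$ the source sends $Y(t)\in\mathsf{GF}(q)$. The *reception sets* $S(t)\subseteq[K]$ are i.i.d. and independent of the messages. Destination $d_k$ observes $Z_k(t)=Y(t)$ if $k\in S(t)$, and an erasure otherwise.

An *event* is a family $G\subseteq 2^{[K]}$, and $P(G)=\mathsf{Prob}(S(t)\in G)$. Let
$$A_k=\{S:k\in S\},\qquad A_J=\bigcup_{k\in J}A_k,\qquad p_k=P(A_k),\qquad p_{\cup J}=P(A_J).$$
We assume $p_k>0$ and put $e_k=1-p_k$. The PEC is *spatially independent* if $A_1,\dots,A_K$ are independent.

### B. Capacity with Channel Output Feedback

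The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent, and $\mathbf X_k$ consists of $nR_k$ independent uniform symbols of $\mathsf{GF}(q)$. With COF, $Y(t)$ is a function of the messages and of $S^{t-1}=(S(1),\dots,S(t-1))$. Destination $d_k$ decodes $\mathbf X_k$ from $Z_k^n$.

As in [1], a rate vector $R$ is achievable if the error probabilities vanish along a sequence of codes with $n\to\infty$ and arbitrary field sizes. The capacity region $\mathcal C$ is the closure of the set of achievable vectors. We describe it by the normalized delivery time
$$\tau^*(R)=\inf\{\tau>0:R/\tau\in\mathcal C\},$$
so that $R\in\mathcal C$ if and only if $\tau^*(R)\le1$.

### C. Existing Results

With the maximum taken over all permutations $\pi$ of $[K]$, define
$$\tau_{\rm perm}(R)=\max_\pi\sum_{j=1}^K\frac{R_{\pi(j)}}{p_{\cup\{\pi(1),\dots,\pi(j)\}}}.\tag{1}$$
The *permutation region* is $\{R:\tau_{\rm perm}(R)\le1\}$.

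**Theorem 1 ([1]–[3]).** Every PEC satisfies $\tau^*\ge\tau_{\rm perm}$. Equality holds if $K\le3$ or if the channel is symmetric. For a spatially independent channel, equality also holds at every $R$ such that $p_i\le p_j$ implies $R_ie_i\ge R_je_j$.

### D. Why One Ordering at a Time Is Not Enough

Let $K=N+2$. Call $d_1,\dots,d_N$ *weak*, and call the other two receivers, indexed by $a=K-1$ and $b=K$, *strong*. For $i\in[N]$ and $I\subseteq[N]$, put
$$t_i=\frac{R_i}{p_i},\qquad M_a(I)=\frac{R_a}{p_{\cup(I\cup\{a\})}}+\frac{R_b}{p_{\cup(I\cup\{a,b\})}}.\tag{2}$$
Define $M_b(I)$ by exchanging $a$ and $b$, and let $M(I)=\max\{M_a(I),M_b(I)\}$.

Take $N=2$. The permutation bound gives $\tau^*\ge t_i+M(\{i\})$, and hence
$$2\tau^*\ge t_1+t_2+M(\{1\})+M(\{2\}).$$
We will show that, up to second order in $p_1,p_2$, the last two terms may be replaced by $M(\emptyset)+M(\{1,2\})$. For a fixed order of the strong receivers this changes nothing to first order. But $M$ is a maximum over two orders. If one order wins at $\emptyset$ and the other wins at $\{1,2\}$, the replacement can gain a first-order term.

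The replacement is a submodularity step, in which each term is weighted by the probability that the corresponding observer hears a packet. Applied to $d_1$ and $d_2$ alone, it gives $M(\emptyset)$ almost no weight. We therefore also give both weak receivers every packet heard by *both* strong receivers. This makes the four weights nearly equal. It leaves the strong terms intact, because whichever strong receiver comes first has those packets anyway.

## III. The Main Results

### A. An Outer Bound for General 1-to-$K$ Broadcast PECs

**Proposition 1.** Consider any PEC and any $R\neq0$, and let $\tau=\tau^*(R)$. There are numbers $h(J,G)\in[0,\tau]$, indexed by sets $J\subseteq[K]$ and events $G$, with the following properties.

- **(C1)** If $G\subseteq G'$, then $h(J,G)\ge h(J,G')$.
- **(C2)** If $k\notin J$ and $A_k\subseteq G$, then $h(J,G)\ge h(J\cup\{k\},G)+R_k/P(G)$.
- **(C3)** The function $\Phi(J,G)=P(G)h(J,G)$ satisfies
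$$\Phi(J,G)+\Phi(J',G')\ge\Phi(J\cap J',G\cap G')+\Phi(J\cup J',G\cup G').$$

*Proof.* By scaling and compactness, it suffices to find $h$ with values in $[0,1]$ for an achievable $R$. Let $Z_G(t)$ equal $Y(t)$ if $S(t)\in G$, and an erasure otherwise. For a code of length $n$, with logarithms to base $q$, define
$$h(J,G)=\frac1n\sum_{t=1}^nH\big(Y(t)\mid \mathbf X_J,Z_G^{t-1},S^{t-1}\big)\in[0,1].$$
Property (C1) holds because conditioning reduces entropy.

The sets $S(t),\dots,S(n)$ are independent of the messages and $S^{t-1}$, which together determine $Y(t)$ and $Z_G^{t-1}$. The chain rule therefore gives
$$H(Z_G^n\mid\mathbf X_J,S^n)=nP(G)h(J,G).$$
If $k\notin J$ and $A_k\subseteq G$, then $(Z_G^n,S^n)$ determines $Z_k^n$. By Fano's inequality,
$$nP(G)\big[h(J,G)-h(J\cup\{k\},G)\big]=I(\mathbf X_k;Z_G^n\mid \mathbf X_J,S^n)\ge nR_k-o(n),$$
uniformly in $q$. This is (C2) up to $o(1)$.

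Finally,
$$H(\mathbf X_J,Z_G^n\mid S^n)=n\sum_{k\in J}R_k+n\Phi(J,G).$$
The left side is the conditional joint entropy of the variables $\mathbf X_k$, $k\in J$, and $Z^n_{\{S\}}$, $S\in G$. It is thus submodular in $(J,G)$. The sum of rates is modular, so (C3) follows. A convergent subsequence of the arrays $h$ completes the proof. ∎

Two consequences will be used repeatedly. Alternating (C1) and (C2) gives
$$h(J,G)\ge L(J,G):=\max\sum_{l}\frac{R_{k_l}}{P(G\cup A_{\{k_1,\dots,k_l\}})},\tag{3}$$
where the maximum is over sequences $k_1,k_2,\dots$ of distinct indices outside $J$. Starting instead from $h(\emptyset,A_i)\le\tau$ gives
$$h(\{i\},G)\le\tau-R_i/p_i\qquad\text{whenever }G\supseteq A_i.\tag{4}$$

**Corollary 1.** Let $I\subseteq[K]$ be nonempty, let $E$ be any event, and put $E_j=E\cup\{S:|S\cap I|\ge j\}$. Then
$$\sum_{i\in I}P(E\cup A_i)\Big(\tau^*(R)-\frac{R_i}{p_i}\Big)\ \ge\ P(E_1)L(I,E_1)+\sum_{j=2}^{|I|}P(E_j)L(\emptyset,E_j).\tag{5}$$

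*Proof.* Regard a pair $(J,G)$ as a subset of the disjoint union of $[K]$ and $2^{[K]}$. Start with the pairs $(\{i\},E\cup A_i)$, $i\in I$, and repeatedly replace two incomparable pairs by their intersection and union. The sum of squared cardinalities increases, so the process ends in a chain.

Each element keeps its multiplicity, so this chain is $(I,E_1),(\emptyset,E_2),\dots,(\emptyset,E_{|I|})$. By (C3), the sum of $\Phi$ never increases. Apply (4) to the initial pairs and (3) to the final ones. ∎

The case $|I|=1$, $E=\emptyset$ is the permutation bound.

### B. Capacity Results for Spatially Independent PECs

We use the notation of Section II-D and write $\varepsilon=\max_{i\le N}p_i$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $K$, $p_a$ and $p_b$.

For $0<p_a<p_b<1$, put $f=1-e_ae_b$ and
$$D_a=1+\frac{p_b^2e_a}{f^2},\qquad D_b=1+\frac{p_a^2e_b}{f^2}.\tag{6}$$
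Then $D_a-D_b=(p_b-p_a)/f$, and $1<D_b<D_a<2$.

**Proposition 2.** Fix $K=N+2\ge4$ and $0<p_a<p_b<1$. Consider the spatially independent PEC with $p_1=\dots=p_N=\varepsilon$. For all sufficiently small $\varepsilon$, its capacity region is strictly smaller than its permutation region.

More precisely, there are rates $R_a,R_b$, depending on $\varepsilon$, with the following property. Let $r_{\rm perm}$ and $r^*$ be the largest $r$ for which $(r,\dots,r,R_a,R_b)$ lies in the permutation region and in $\mathcal C$, respectively. Both are of order $\varepsilon^2$, and
$$\lim_{\varepsilon\to0}\frac{r_{\rm perm}}{r^*}=\frac{ND_a}{D_a+(N-1)D_b}>1.\tag{7}$$

As $p_a\to0$ and $p_b\to1$, the limit in (7) tends to $2N/(N+1)$. The permutation bound can therefore overstate the weak receivers' throughput by a factor close to $4/3$ when $K=4$, and close to $2$ when $K$ is large.

For four receivers, we identify the first-order correction in every rate direction.

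**Proposition 3.** Consider a spatially independent 1-to-4 PEC with $p_1,p_2\le\varepsilon$. Define
$$\hat\tau(R)=\max\Big\{\tau_{\rm perm}(R),\ \frac{t_1+t_2+M(\emptyset)+M(\{1,2\})}2\Big\}.\tag{8}$$
There is a constant $C$, depending only on $p_3$ and $p_4$, such that $|\tau^*(R)-\hat\tau(R)|\le C\varepsilon^2\hat\tau(R)$ for all $R$.

That is, within a factor $1+O(\varepsilon^2)$, the capacity region is described by the 24 permutation inequalities, the inequality
$$\frac{R_1}{p_1}+\frac{R_2}{p_2}+\frac{R_3}{p_3}+\frac{R_4}{p_{\cup\{3,4\}}}+\frac{R_4}{p_{\cup\{1,2,4\}}}+\frac{R_3}{p_{\cup\{1,2,3,4\}}}\le2,$$
and its counterpart with 3 and 4 exchanged.

The failure does not require two strong receivers. A single receiver that departs from symmetry can cause it.

**Proposition 4.** Fix $p_4\in(4/5,1)$. For all sufficiently small $\varepsilon$, the spatially independent PEC with success probabilities $(\varepsilon,\varepsilon,\varepsilon,p_4)$ has a capacity region strictly smaller than its permutation region.

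### C. The MIMO Broadcast Channel with Delayed Channel Knowledge

Consider the Gaussian MIMO broadcast channel of [7]. Channel coefficients and noises are i.i.d. $\mathcal{CN}(0,1)$, and the expected transmit power in each slot is at most $\mathsf{snr}$. The receivers know all channel matrices, and the source learns them one slot late.

Suppose the source has at least as many antennas as all receivers together. Theorem 1 of [7] then bounds the degrees-of-freedom (DoF) region by the permutation region, with $p_{\cup J}$ in (1) replaced by the total number of antennas of the receivers in $J$. This bound is tight for single-antenna receivers [6] and for two receivers [7].

**Proposition 5.** Let five receivers have $(1,1,\nu,2\nu,\nu)$ antennas, and let the source have at least $4\nu+2$ antennas. For all sufficiently large $\nu$, the DoF region is strictly smaller than this outer bound.

## IV. A Packet Evolution Scheme with Weak Receivers

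This section proves the following inner bounds.

**Lemma 1.** For every spatially independent PEC,
$$\tau^*(R)\le\max_{I\subseteq[N]}\Big[M(I)+\sum_{i\in I}t_i\Big]+O(\varepsilon^2)(R_a+R_b).\tag{9}$$
If $N=2$ and $t_i'=R_i/p_{\cup\{1,2\}}$, then for every $z\ge0$,
$$\tau^*(R)\le z+\max_{I\subseteq\{1,2\}}\Big[M(I)+\sum_{i\in I}\max\{t_i',t_i-z\}\Big]+O(\varepsilon^2)(R_a+R_b).\tag{10}$$

### A. The Coding Operation

The operation below is a form of the code alignment of [1] and of the basis exchange of [3]. We include its justification because our update rule differs from theirs.

Every transmission is a linear combination of information symbols, identified with its coding vector. The vector depends only on past reception sets, which we place in a header of at most $Kn$ bits. The header's relative cost vanishes as $q\to\infty$.

Let $\Omega_k$ be the span of the vectors received by $d_k$. Let $V_k$ be the sum of $\Omega_k$ and the message space of session $k$. Both spaces only grow. For each $k$, the source keeps a list of *pending packets*, each carrying a vector in $V_k$, subject to this invariant:

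> The pending vectors of session $k$, together with $\Omega_k$, span $V_k$.

Initially the list consists of the information symbols. When it is empty, $d_k$ can decode.

In a *slot of type* $T\subseteq[K]$, the source chooses at most one pending packet from each session in $T$. Every chosen vector must lie in $\bigcap_{j\in T}V_j$. The source sends a combination $\mathbf y=\sum_lc_l\mathbf v_l$ of the chosen vectors. After the slot, $\mathbf y\in V_j$ for every $j\in T\cup S(t)$.

**Lemma 2.** Over a field with more than $K$ elements, the coefficients can be chosen so that any of the chosen vectors may be replaced by $\mathbf y$ without violating the invariant.

*Proof.* Fix a session $k$ with a chosen packet. Expand each $\mathbf v_l\in V_k$ in the pending vectors of session $k$ modulo $\Omega_k$, using the trivial expansion for $\mathbf v_k$. In the resulting expansion of $\mathbf y$, the coefficient of $\mathbf v_k$ is a nonzero linear form in $(c_l)$.

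At most $K$ hyperplanes cannot cover the coefficient space, so all these forms can be made nonzero at once. Exchanging $\mathbf v_k$ for $\mathbf y$ then preserves the span. A reception by any $d_j$ adds $\mathbf y$ to both $\Omega_j$ and $V_j$, and so also preserves the invariant. ∎

In particular, a chosen packet can be deleted when its destination receives the slot. We always do so.

### B. Description of the Scheme

Each packet of a strong session has a *stage* and a *label*.

- It is in stage 1 until a strong receiver hears one of its transmissions. If it is still pending, it then enters stage 2.
- Its label is 0 until a weak receiver hears one of its transmissions. The label then becomes the smallest index of such a receiver and never changes again.

The packet's vector is replaced by $\mathbf y$ exactly when its stage or label changes.

Let $ns_j$ be the expected total number of stage-1 transmissions made with label $j$, over both strong sessions. Let $n\ell_{k,j}$ be the expected number of stage-2 transmissions needed by session $k\in\{a,b\}$ with label $j$. Each transmission of a packet sees a fresh reception set. These quantities therefore do not depend on the schedule, and the actual counts are within $o(n)$ of them with probability tending to one.

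Given budgets $\rho_1,\dots,\rho_N\ge0$, put
$$u_i=(\rho_i-s_i)^+,\qquad x=\max_{k\in\{a,b\}}\Big[\ell_{k,0}+\sum_{i=1}^N(\ell_{k,i}-u_i)^+\Big].$$

**Phase 1.** Complete stage 1 of every strong packet. A packet of session $k$ uses type $\{k\}$ while its label is 0, and type $\{k,i\}$ once its label is $i$.

**Phase 2.** Use $nx$ slots of type $\{a,b\}$. Each strong session $k$ serves its label-0 packets until none remain. For each $i$, it then serves label-$i$ packets for $n(\ell_{k,i}-u_i)^+$ slots.

**Phase 3.** For each $i$, use $nu_i$ slots of type $\{a,b,i\}$ to serve the remaining label-$i$ packets. If these run out, use type $\{i\}$ for the rest of those slots.

By induction, the vector of a label-$i$ packet lies in $V_i$, and the vector of a stage-2 packet lies in $V_a\cap V_b$. Indeed, whenever a vector is replaced, each receiver concerned either belongs to $T$ or has just heard $\mathbf y$. The strong packets are thus legitimate choices in their slots.

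Call a slot an *$i$-slot* if its type contains the weak index $i$. There are $n(s_i+u_i)\ge n\rho_i$ of them, up to $o(n)$. Each also carries a packet of session $i$, as long as that session has one to send.

A weak vector must lie in $V_a\cap V_b$ before it shares a slot with a strong packet. We ensure this by *preloading*: the vector is sent alone until both strong receivers have heard it. Preloading slots cause no updates to the lists.

The weak sessions are scheduled as follows.

- For (9), take $\rho_i=t_i$ and keep each packet in service until $d_i$ receives it.
- For (10), take $\rho_i=\max\{t_i',t_i-z\}$. First serve each packet until $d_1$ or $d_2$ hears it, which takes $nt_i'$ of the $i$-slots. If only the other weak receiver hears it, replace its vector by $\mathbf y\in V_1\cap V_2$. The packets still pending need $n(t_i-t_i')$ further transmissions. Serve each until it is delivered, first in the remaining $i$-slots and then in a final phase of $nz$ slots of type $\{1,2\}$. This suffices because $\rho_i+z\ge t_i$.

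By the law of large numbers, only $o(n)$ packets remain at the end, with probability tending to one. Plain retransmission delivers them in $o(n)$ slots.

### C. Analysis of the Scheme

Put $\lambda_{k,j}=s_j+\ell_{k,j}$. The normalized length of Phases 1–3 is
$$s_0+\sum_i(s_i+u_i)+x=\max_{k\in\{a,b\}}\Big[\lambda_{k,0}+\sum_i\max\{\lambda_{k,i},\rho_i\}\Big].\tag{11}$$

The numbers $\lambda_{k,j}$ count, by label, all transmissions of session $k$ and the stage-1 transmissions of the other strong session. Consider those that are made before any receiver in $I$ has heard the packet. Their expected number is $nM_k(I)$, because the waiting time for a reception in a set $J$ has mean $1/p_{\cup J}$.

A transmission with label outside $I$ is of this kind unless two different weak receivers have already heard the packet. By spatial independence, the expected number of such exceptions for one packet of strong session $l$ is at most
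$$\sum_{m\ge1}e_l^m(Nm\varepsilon)^2=O(\varepsilon^2).$$
Hence
$$\lambda_{k,0}+\sum_{i\in[N]\setminus I}\lambda_{k,i}\le M_k(I)+O(\varepsilon^2)(R_a+R_b).$$
Taking $I=\{i:\rho_i>\lambda_{k,i}\}$ shows that (11) is at most
$$\max_{I\subseteq[N]}\Big[M(I)+\sum_{i\in I}\rho_i\Big]+O(\varepsilon^2)(R_a+R_b).$$

It remains to count the preloading slots. Only $O(\varepsilon)n(R_a+R_b)$ transmissions of strong packets have a nonzero label, by the same geometric sum with $Nm\varepsilon$ in place of its square. This bounds the number of slots shared by weak and strong packets.

Among the $i$-slots, the shared ones come first. The weak vector in service changes only after a slot heard by a weak receiver, which has probability at most $N\varepsilon$. So $O(\varepsilon^2)n(R_a+R_b)+o(n)$ vectors are preloaded, each at expected cost at most $1/p_a+1/p_b$. Adding the final phase, where it is used, proves Lemma 1. ∎

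## V. Proofs of the Capacity Results

### A. The Outer Bound to First Order

**Lemma 3.** For a spatially independent PEC and any nonempty $I\subseteq[N]$,
$$\sum_{i\in I}t_i+M(I)+(|I|-1)M(\emptyset)\le\big(|I|+O(\varepsilon^2)\big)\tau^*(R).\tag{12}$$

*Proof.* Scale so that $\tau^*(R)=1$. Then $R_a,R_b\le1$, and $0\le M(\emptyset)-M(J)=O(\varepsilon)$ for all $J\subseteq[N]$.

Apply Corollary 1 with $E=A_a\cap A_b$. Since $E$ is contained in both $A_a$ and $A_b$, we have $L(I,E_1)\ge M(I)$. For $j\ge2$ we have $P(E_j\setminus E)=O(\varepsilon^2)$, so $L(\emptyset,E_j)\ge M(\emptyset)-O(\varepsilon^2)$.

The weights on the two sides of (5) have the same sum, so we may subtract $M(\emptyset)$ from every weighted term. With $\xi_i=1-t_i-M(\emptyset)$, this gives
$$\sum_{i\in I}P(E\cup A_i)\,\xi_i\ge P(E_1)\big[M(I)-M(\emptyset)\big]-O(\varepsilon^2).\tag{13}$$

We must show that $\sum_i\xi_i\ge M(I)-M(\emptyset)-O(\varepsilon^2)$. This is immediate if $\sum_i\xi_i\ge0$, so suppose the sum is negative. The permutation bound gives $\xi_i\ge M(\{i\})-M(\emptyset)\ge-O(\varepsilon)$, and therefore $|\xi_i|=O(\varepsilon)$ for every $i$.

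Each weight in (13) equals $p_ap_b+O(\varepsilon)$. Replacing it by $p_ap_b$ costs $O(\varepsilon^2)$, and the claim follows. ∎

### B. Proof of Proposition 2

For $k\in\{a,b\}$ take
$$R_k=c\,\frac{p_k\big(1-(1-\varepsilon)e_k\big)}{e_k},$$
where $c$ is chosen so that $M(\emptyset)=1-\varepsilon^{3/2}$. The factor $c$ has a positive finite limit as $\varepsilon\to0$.

For $|I|=j$ and $Q=(1-\varepsilon)^j$,
$$M_a(I)=\frac{R_a}{1-Qe_a}+\frac{R_b}{1-Qe_ae_b},$$
and
$$M_a(I)-M_b(I)=\frac{Q}{1-Qe_ae_b}\Big[\frac{R_ae_ap_b}{1-Qe_a}-\frac{R_be_bp_a}{1-Qe_b}\Big].$$
The difference vanishes at $j=1$. Call the common value $\mu$.

For $Q=1-O(\varepsilon)$, the derivative of $M_k$ with respect to $Q$ is $cD_k+O(\varepsilon)$. Thus $M_k(I)=\mu-(j-1)c\varepsilon D_k+O(\varepsilon^2)$. Since $D_a>D_b$, we obtain
$$M(\emptyset)-M(I)=c\varepsilon\big[D_a+(j-1)D_b\big]+O(\varepsilon^2)\qquad(j\ge1).\tag{14}$$

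Let all weak sessions have rate $r$, and write $t=r/\varepsilon$.

*The permutation region.* The constraint $t+M(\{1\})\le1$ gives $t\le c\varepsilon D_a+o(\varepsilon)$.

Conversely, take $t=c\varepsilon D_a$. A weak receiver placed after a strong one contributes $O(\varepsilon^2)$ to (1) and can only lower the later terms. With $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$, it follows that
$$\tau_{\rm perm}=\max_{0\le j\le N}\big[tH_j+M([j])\big]+O(\varepsilon^2).$$
For $j\ge1$ we have $H_j-1\le(j-1)/2$ and $D_a<2D_b$, so $D_aH_j\le D_a+(j-1)D_b$. By (14), $\tau_{\rm perm}=M(\emptyset)+O(\varepsilon^2)\le1$ for small $\varepsilon$. Therefore
$$r_{\rm perm}=c\varepsilon^2D_a+o(\varepsilon^2).$$

*The capacity region.* Let $\bar D=[D_a+(N-1)D_b]/N$. If $R\in\mathcal C$, Lemma 3 with $I=[N]$ gives
$$Nt\le N\varepsilon^{3/2}+M(\emptyset)-M([N])+O(\varepsilon^2).$$
By (14), $t\le c\varepsilon\bar D+o(\varepsilon)$.

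Conversely, take $t=c\varepsilon\bar D$. For $1\le j\le N$ we have $j\bar D\le D_a+(j-1)D_b$. Hence (9) and (14) give $\tau^*\le M(\emptyset)+O(\varepsilon^2)\le1$. Therefore
$$r^*=c\varepsilon^2\bar D+o(\varepsilon^2),$$
which proves (7). ∎

*Remark.* At $t=c\varepsilon D_a$, Lemma 3 gives $\tau^*-\tau_{\rm perm}\ge c\varepsilon(D_a-\bar D)-O(\varepsilon^2)$. The error of the permutation bound is thus of larger order than the error in Proposition 3.

### C. Proof of Proposition 3

Theorem 1 and Lemma 3 give $\hat\tau\le(1+O(\varepsilon^2))\tau^*$.

For the other direction, abbreviate $M_{12}=M(\{1,2\})$. For $\{i,j\}=\{1,2\}$, the permutation inequalities imply
$$M(\emptyset)\le\hat\tau,\qquad t_i+M(\{i\})\le\hat\tau,\qquad t_i+t_j'+M_{12}\le\hat\tau.\tag{15}$$
Apply (10) with $z=(t_1+t_2+M_{12}-\hat\tau)^+$. After the maxima are expanded, its main term is the largest of the quantities
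$$t_i+M(\{i\}),\qquad t_i+t_j'+M_{12},\qquad t_1+t_2+M_{12}-z,$$
$$z+M(\emptyset),\qquad z+t_i'+M(\{i\}),\qquad z+t_1'+t_2'+M_{12}.$$

Those in the first row are at most $\hat\tau$, by (15) and the choice of $z$. If $z=0$, so are those in the second row, since $t_i'\le t_i$. If $z>0$, the quantities in the second row equal, respectively,
$$\big[t_1+t_2+M_{12}+M(\emptyset)\big]-\hat\tau,$$
$$\big[t_i+M(\{i\})\big]+\big[t_j+t_i'+M_{12}\big]-\hat\tau,$$
$$\big[t_1+t_2'+M_{12}\big]+\big[t_2+t_1'+M_{12}\big]-\hat\tau.$$
The first is at most $\hat\tau$ by (8), and the other two by (15). Since $R_a+R_b\le\hat\tau$, we conclude that $\tau^*\le(1+O(\varepsilon^2))\hat\tau$. ∎

### D. Proof of Proposition 4

Put $\eta=1-p_4<1/5$. In this proof, constants depend only on $\eta$. Take
$$R_1=R_2=R_3=2\varepsilon^2,\qquad R_4=p_4^2/\eta,$$
and let $B=R_4/p_4$. For $I\subseteq\{1,2,3\}$,
$$R_4/p_{\cup(I\cup\{4\})}=B-|I|\varepsilon+O(\varepsilon^2).$$
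Consequently
$$\tau_{\rm perm}=B+\varepsilon\max_{0\le j\le3}(2H_j-j)+O(\varepsilon^2)=B+\varepsilon+O(\varepsilon^2).$$

Write $\tau^*=B+\theta\varepsilon$. Then $\theta\ge1-O(\varepsilon)$, and there is nothing to prove if $\theta>2$. So assume $\theta\le2$. With $h$ from Proposition 1, define
$$\Psi(J,G)=P(G)\,\big[h(J,G)-B\big]/\varepsilon^2 .$$
This function also satisfies (C3), because $P$ is modular.

*First step.* For $i\in\{2,3\}$, apply (C3) to the pairs
$$\big(\{1\},\,A_1\cup(A_i\cap A_4)\big)\quad\text{and}\quad\big(\{i\},\,A_i\cup(A_1\cap A_4)\big).$$
Both events have probability $(2-\eta)\varepsilon+O(\varepsilon^2)$. By (4), each pair has $\Psi\le(2-\eta)(\theta-2)+O(\varepsilon)$.

Their union is $(\{1,i\},A_{\{1,i\}})$, where (3) gives $\Psi\ge-4-O(\varepsilon)$. Their intersection is $(\emptyset,G_i)$, where $G_i$ is the event that at least two of $d_1,d_i,d_4$ receive. Hence
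$$\Psi(\emptyset,G_i)\le2(2-\eta)(\theta-2)+4+O(\varepsilon).\tag{16}$$

*Second step.* Apply (C3) to $(\emptyset,G_2)$ and $(\emptyset,G_3)$. The event $G_2\cap G_3$ differs from $A_1\cap A_4$ by probability $O(\varepsilon^2)$. Using the sequence $(1,4)$ in (3),
$$h(\emptyset,G_2\cap G_3)\ge2\varepsilon+(B-\varepsilon)-O(\varepsilon^2),$$
so $\Psi(\emptyset,G_2\cap G_3)\ge1-\eta-O(\varepsilon)$.

The event $G_2\cup G_3$ has probability $O(\varepsilon)$, and its part outside $A_4$ has probability $O(\varepsilon^2)$. The sequence $(4)$ in (3) gives $\Psi(\emptyset,G_2\cup G_3)\ge-O(\varepsilon)$. Therefore
$$\Psi(\emptyset,G_2)+\Psi(\emptyset,G_3)\ge1-\eta-O(\varepsilon).$$
Combining this with (16) yields
$$\theta\ge1+\frac{1-5\eta}{4(2-\eta)}-O(\varepsilon).$$
Thus $\tau^*>\tau_{\rm perm}$ for small $\varepsilon$. ∎

### E. Proof of Proposition 5

Let $\varepsilon=1/\nu$. In this proof, $G$ is a nonempty set of receive antennas, $A_k$ is the set of antennas of receiver $k$, and $P(G)=|G|/\nu$. We write DoF vectors as $\nu R$. The bound of [7] is then $\tau_{\rm perm}(R)\le1$, with additive weights $(\varepsilon,\varepsilon,1,2,1)$.

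*Proposition 1 carries over.* Let $\mathsf h$ denote differential entropy, $\mathbf H^n$ the channel matrices, and $Z_G^n$ the outputs of the antennas in $G$. Define
$$h(J,G)=\frac{\mathsf h(Z_G^n\mid\mathbf X_J,\mathbf H^n)-n|G|\log(\pi e)}{n|G|\log\mathsf{snr}}.$$
This lies between $0$ and $\log(1+\mathsf{snr})/\log\mathsf{snr}$. Properties (C2) and (C3) follow as before, from Fano's inequality and the nonnegativity of conditional mutual information.

Property (C1) is the statistical equivalence argument of [7, Lemma 1]. For $G\subseteq G'$,
$$\begin{aligned}\mathsf h(Z_G(t)\mid\mathbf X_J,Z_G^{t-1},\mathbf H^t)&\ge \mathsf h(Z_G(t)\mid\mathbf X_J,Z_{G'}^{t-1},\mathbf H^t)\\&\ge\frac{|G|}{|G'|}\,\mathsf h(Z_{G'}(t)\mid\mathbf X_J,Z_{G'}^{t-1},\mathbf H^t).\end{aligned}$$
The second step holds because, under this conditioning, the entropy of a set of current outputs depends only on its size and is concave in that size. Now sum over $t$, and let $n\to\infty$ and then $\mathsf{snr}\to\infty$ along subsequences. If $\nu R/\tau$ is in the DoF region, we obtain $h$ with values in $[0,\tau]$ satisfying (C1)–(C3) on nonempty antenna sets.

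*The rate vector.* Take $R_3=2+\varepsilon$, $R_4=6+2\varepsilon$ and $R_5=6$. Define
$$m_3(x)=\frac{R_5}{1+x}+\frac{R_3}{2+x}+\frac{R_4}{4+x},\qquad m_4(x)=\frac{R_5}{1+x}+\frac{R_4}{3+x}+\frac{R_3}{4+x}.$$
These functions take a common value $\mu$ at $x=\varepsilon$. For $j=0,1,2$,
$$m_k(j\varepsilon)=\mu-(j-1)\varepsilon\Delta_k+O(\varepsilon^2),\qquad \Delta_3=\tfrac{165}{24},\quad \Delta_4=\tfrac{163}{24}.$$
Put $t=\varepsilon\Delta_3$ and $R_1=R_2=\varepsilon t$.

An ordering in which 3 or 4 precedes 5 has value at most $3+2+3+O(\varepsilon)$, whereas $\mu=8.5+O(\varepsilon)$. Such orderings do not attain the maximum for large $\nu$. As in Section V-B, and since $\Delta_3<2\Delta_4$,
$$\tau_{\rm perm}=\max_{j\le2,\ k\in\{3,4\}}\big[tH_j+m_k(j\varepsilon)\big]+O(\varepsilon^2)=\mu+t+O(\varepsilon^2).$$

*The converse.* For $i=1,2$, properties (C1) and (C2) give
$$h(\{i,5\},A_{\{i,5\}})\le\tau-t-\frac{R_5}{1+\varepsilon}.$$
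Apply (C3) to these two pairs. Bound their intersection by (3) with the sequence $(3,4)$, and their union with the sequence $(4,3)$. Moving $2R_5$ to the right side gives
$$2(1+\varepsilon)(\tau-t)\ge m_3(0)+(1+2\varepsilon)\,m_4(2\varepsilon).$$
Thus
$$\tau\ge\mu+t+\tfrac{\varepsilon}{2}(\Delta_3-\Delta_4)-O(\varepsilon^2)=\tau_{\rm perm}+\tfrac{\varepsilon}{24}-O(\varepsilon^2).$$
For large $\nu$, the vector $\nu R/\tau_{\rm perm}$ satisfies the outer bound of [7] and is not in the DoF region. ∎

## VI. Numerical Evaluation

Corollary 1 also gives a counterexample that involves no asymptotics. Take the spatially independent PEC and the rate vector
$$(p_1,p_2,p_3,p_4)=(0.1,\,0.1,\,0.5,\,0.9),\qquad R=(0.017,\,0.017,\,0.55,\,8.19).$$
Writing w for either weak receiver, the sums in (1) are as follows, to four decimals.

| Ordering | Sum | Ordering | Sum |
|---|---|---|---|
| w w 3 4 | 9.7195 | w w 4 3 | 9.7445 |
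| w 3 w 4 | 9.7343 | w 4 w 3 | 9.7617 |
| w 3 4 w | 9.7636 | w 4 3 w | 9.7636 |
| 3 w w 4 | 9.6952 | 4 w w 3 | 9.7104 |
| 3 w 4 w | 9.7245 | 4 w 3 w | 9.7123 |
| 3 4 w w | 9.7566 | 4 3 w w | 9.7145 |

Hence $\tau_{\rm perm}(R)<9.764$.

In (5), take $I=\{1,2\}$ and $E=A_3\cap A_4$. Then $P(E\cup A_i)=0.505$, $P(E_1)=0.5545$ and $P(E_2)=0.4555$. The sequences $(4,3)$ and $(3,4,1,2)$ give
$$L(I,E_1)\ge\frac{8.19}{0.919}+\frac{0.55}{0.9595}>9.4850,$$
$$L(\emptyset,E_2)\ge\frac{0.55}{0.505}+\frac{8.19}{0.9505}+\frac{0.017}{0.955}+\frac{0.017}{0.9595}>9.7411.$$
Therefore
$$\tau^*(R)\ge0.17+\frac{0.5545\cdot9.4850+0.4555\cdot9.7411}{1.01}>9.770.$$
The vector $R/9.767$ satisfies all 24 permutation inequalities strictly and lies outside the capacity region. The certified relative gap is about $0.07\%$ and occurs at very unequal rates, which may explain why random experiments did not reveal one.

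Both bounds are continuous in $(p_1,\dots,p_4)$, so the gap persists on an open set of spatially independent channels. Adding receivers with zero rates changes neither calculation. Consequently, if $p_1,\dots,p_K$ are drawn independently and uniformly from $(0,1)$, the probability that the permutation region equals the capacity region decays exponentially in $K$. To see this, split the receivers into $\lfloor K/4\rfloor$ disjoint groups of four.

## VII. Conclusion

The permutation bound is the feedback capacity region of all spatially independent 1-to-$K$ broadcast PECs if and only if $K\le3$. For four receivers of which two are weak, two additional inequalities describe the capacity region up to a second-order error, and a packet evolution scheme attains them to that accuracy. The same converse shows that the permutation bound can fail for the five-receiver MIMO broadcast channel with delayed channel knowledge.

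The exact capacity region for general success probabilities and $K\ge4$ remains open. We also do not know whether packet evolution is always optimal on spatially independent channels.
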